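# Stalling and Cutoff in Clipped Soft Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every estimate of a soft value function yields upper and lower bounds on the optimal one, and clipping the estimate to these bounds has been observed to accelerate learning. We determine the dynamics behind this effect. Clipping alone converges to the value of an optimal stopping problem, and we characterize when this limit is the optimal value function. Combined with temporal-difference updates of small step size $\alpha$ at a long horizon $H$, clipping produces a cutoff: the error stays of order $H$ for about $T/\alpha$ steps and then drops to $o(1)$. We identify the horizon-independent constant $T$ and the next term in the location of the cutoff, which involves a Gittins index.

## 1 Introduction

Temporal-difference (TD) learning is slow at long horizons, because each update corrects one entry of a table whose error may be as large as the horizon. Adamczyk et al. (2024) proposed a remedy for soft $Q$-learning. The Bellman residual of the current table gives double-sided bounds on $Q^*$, and the whole table can be clipped to them. Their tabular experiments show large gains. They leave a proof of faster convergence open, and suggest that "clipping is all you need".

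Validity of the bounds shows that a clip never increases the error. It does not say how far repeated clipping goes, since each clip changes the table from which the next bounds are computed. Where does this feedback lead, and when does it take over from the TD updates? **In this work, we find the exact limit of repeated clipping and the limiting learning curve of clipped soft $Q$-learning.** The curve is discontinuous. Clipping does nothing until the residual has almost one sign, and then it removes essentially all of the error at once.

**Main contributions**

1. The exact limit of clipping alone, and a criterion for this limit to be $Q^*$ (Theorems 1 and 2).
2. A cutoff theorem for clipping with TD updates, using a given or a learned model, and the location of the cutoff to second order (Theorems 3 and 4).
3. An open set of initial tables on which the rule "use TD only when no clip occurs" converges to the wrong function (Corollary 1).

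## 2 Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite, with $N$ elements. Fix rewards $r$, dynamics $p$, a strictly positive prior policy $\pi_0$, an inverse temperature $\beta>0$ and a discount $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$ and $c=\gamma H=H-1$. For a table $Q\in\mathbb R^{\mathcal X}$, define

$$V_Q(s)=\tfrac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)},\qquad BQ=r+\gamma pV_Q,\qquad \Delta(Q)=BQ-Q .$$

The fixed point of $B$ is $Q^*$, and the policy of $Q$ is $\pi_Q\propto\pi_0e^{\beta Q}$. We write $m$ and $M$ for the minimum and maximum of $\Delta$. Norms are sup norms, $\operatorname{sp}Q=\max Q-\min Q$, and $t^\pm=\max(\pm t,0)$.

Theorem 1 of Adamczyk et al. (2024) states that $L(Q)\le Q^*\le U(Q)$. These bounds and the clipping map are

$$L(Q)=BQ+cm,\qquad U(Q)=BQ+cM,\qquad C(Q)=\min\{\max\{Q,L(Q)\},U(Q)\}.\tag{1}$$

A policy $\pi$ induces the chain $P^\pi(x,(s',a'))=p(s'|x)\pi(a'|s')$. Let $\Pi=P^{\pi_0}$, and call $z$ a *successor* of $x$ if $\Pi(x,z)>0$. The Jacobian of $B$ is $\gamma P^{\pi_Q}$. Integrating it along a segment gives

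$$BQ'-BQ=\gamma P(Q'-Q),\qquad P\ge e^{-|\beta|\max(\operatorname{sp}Q,\operatorname{sp}Q')}\,\Pi,\tag{2}$$

where $P$ is stochastic and has the same zero entries as $\Pi$.

Call $Q$ *low* if $m+cM\ge0$, that is, $Q\le U(Q)$. Call it *high* if $M+cm\le0$, that is, $Q\ge L(Q)$. For $\gamma\ge\frac12$ every table is low or high, since otherwise $(c-1)(M-m)<0$.

The *reflection* $(Q,r,\beta)\mapsto(-Q,-r,-\beta)$ exchanges low and high. Our arguments hold for both signs of $\beta$, except for the duality in Theorem 2, where we treat the two sides separately.

## 3 Prior Work

We compare earlier work on three points: (i) how the residual is used, (ii) whether updates are sampled, and (iii) what is proved about the iterates.

The bounds in (1) are the soft form of those of MacQueen (1966) and Porteus (1971). Replacing a value-iteration step by such a bound is a classical acceleration (Porteus & Totten, 1978), whose speed depends on the mixing of the chain (Morton & Wecker, 1977). Rank-one corrections and deflation develop this idea (Bertsekas, 1995; J. Lee et al., 2025; D. Lee, 2026). With sampled updates, Devraj & Meyn (2022) treat the constant direction separately and obtain a variance that stays bounded as $\gamma\to1$. All of these methods correct the iterate along prescribed directions.

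He et al. (2017) enforce bounds built from multi-step returns. El Shar & Jiang (2020) project $Q$-learning onto information-relaxation bounds and prove almost sure convergence. Proposition 1 of Adamczyk et al. (2024) proves convergence when a full backup $BQ$ is clipped. Their tabular algorithms clip the table itself, which is the case studied here.

We borrow several tools. At a fixed threshold, clipping is a discounted divisible sandpile (Levine & Peres, 2009), whose optimal stopping representation is given by Bou-Rabee et al. (2026). Our equation for the moving threshold resembles the cascade condition of Delarue et al. (2015). Theorem 2 uses Lagrangian duality as in Altman (1999). The term cutoff comes from Markov chain mixing (Diaconis, 1996).

Clipping differs from the corrections above because the iterate determines which entries are corrected, and often none is. To our knowledge, neither its limit nor the resulting cutoff has been identified before.

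## 4 Results

We begin with clipping alone: $Q_{k+1}=C(Q_k)$. For $\theta\ge0$, let $W_\theta$ be the unique solution of the contractive equation

$$W_\theta=\max\{Q_0,\;BW_\theta-\theta\}.$$

This is the value for an agent that pays a toll $\theta$ per step and may stop to collect $Q_0$. Define

$$\phi(\theta)=c\max_x\big(Q_0(x)-BW_\theta(x)\big)^+ .$$

The function $\phi$ is continuous, nondecreasing and bounded, so it has a largest fixed point $\theta_*\ge0$.

> **Theorem 1 (Exact limit).** If $\gamma<\frac12$, then $Q_k\to Q^*$ from every $Q_0$. If $\gamma\ge\frac12$ and $Q_0$ is low, then $Q_k$ increases to $W_{\theta_*}$, and this limit equals $Q^*$ if and only if $\theta_*=0$. High tables are covered by reflection.

The toll can be eliminated from this criterion. For a stationary policy $\pi$, put $r^\pi(x)=r(x)-\frac\gamma\beta\mathbb E_{s'\sim p(\cdot|x)}\mathrm{KL}(\pi(\cdot|s')\,\|\,\pi_0(\cdot|s'))$. For a possibly randomized stopping time $\tau\in\{1,2,\dots,\infty\}$ of the chain $P^\pi$ started at $x$, define the bootstrapped return

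$$R(x;\pi,\tau)=\mathbb E\Big[\sum_{t<\tau}\gamma^tr^\pi(X_t)+\gamma^\tau Q_0(X_\tau)\Big].$$

Call $\tau$ *short* if $\mathbb E\gamma^\tau\ge2-1/\gamma$.

> **Theorem 2 (When clipping suffices).** Let $\gamma\ge\frac12$, and suppose that $Q_0(x)\ne Q^*(x)$ for every $x$. Then $Q_k\to Q^*$ if and only if one of the following holds:
>
> (i) for every $x$, some policy $\pi$ and some short $\tau$ give $R(x;\pi,\tau)>Q_0(x)$;
>
> (ii) for every $x$ and every policy $\pi$, some short $\tau$ gives $R(x;\pi,\tau)<Q_0(x)$.

Thus clipping succeeds exactly when a short lookahead certifies that all entries err in the same direction. At $\gamma=\frac12$ every lookahead is short. For large $H$, a short lookahead continues past its first step with probability only $O(1/H)$. Both proofs are in Appendix A.

### 4.1 Extension to Sampled Updates

Fix a strictly positive distribution $d$ on $\mathcal X$, and let $D=\operatorname{diag}(d)$. At step $k$, draw $x_k\sim d$ and $s_k'\sim p(\cdot|x_k)$ independently of the past, and set

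$$Q_k'=Q_k+\alpha\delta_k\mathbf 1_{x_k},\qquad \delta_k=r(x_k)+\gamma V_{Q_k}(s_k')-Q_k(x_k).$$

Then obtain $Q_{k+1}$ by clipping $Q'_k$ in one of three ways:

- **Given model:** $Q_{k+1}=C(Q_k')$.
- **Tightened bounds:** clip to $[\max_{j\le k}L(Q_j'),\ \min_{j\le k}U(Q_j')]$. This is Algorithm 1 of Adamczyk et al. (2024), with independent sampling.
- **Learned model:** apply (1) with the empirical dynamics $\hat p_k$. Clipping starts after a burn-in of $k_b$ steps, where $k_b\to\infty$ and $\alpha k_b\to0$.

Write $\bar B$ and $\bar\Delta$ for $B$ and $\Delta$ at $\gamma=1$. We assume that $\Pi$ is irreducible and aperiodic. There is then a unique number $g$, the optimal soft average reward, for which $\bar Bh=h+g$ has a solution $h$ (Lemma C). We also assume that $g\neq0$ and that $\bar\Delta(Q_0)$ has both positive and negative entries.

The unclipped mean dynamics at $\gamma=1$ define a time $T$:

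$$\dot q=D\bar\Delta(q),\quad q(0)=Q_0,\qquad T=\inf\{t:\ \bar\Delta(q(t))\ge0\ \text{ or }\ \bar\Delta(q(t))\le0\}.$$

In the next two theorems, $\gamma\to1$ and $\alpha H^2\to0$, while $r,p,\pi_0,\beta,d,Q_0$ stay fixed.

> **Theorem 3 (Cutoff).** We have $0<T<\infty$. For each of the three methods and all fixed $0\le t_0<T<t_1<t_2$,
> $$\max_{\alpha k\le t_0}\|Q_k-q(\alpha k)\|\xrightarrow{\ \mathbb P\ }0,\qquad\quad \max_{t_1\le\alpha k\le t_2}\|Q_k-Q^*\|=O_{\mathbb P}(H\sqrt\alpha).$$
> In particular, $\|Q_k-Q^*\|$ is $|g|H+O_{\mathbb P}(1)$ in the first range and tends to zero in the second.

Without clipping, the first limit holds for every $t_0$, so the error is still of order $H$ after any fixed multiple of $1/\alpha$ steps. The jump is also more than a shift by a constant. Before it, $\operatorname{sp}(Q_k-Q^*)\ge\frac12\operatorname{sp}\Delta(Q_k)\ge|g|/2-o(1)$.

The stopping problem of Theorem 1 locates the jump more precisely. Take $g>0$, the other case being its reflection. Write $q_T=q(T)$, and suppose that $\bar\Delta(q_T)$ vanishes at only one pair $y$. For $\theta>g$, let $w_\theta$ be the unique solution of $w=\max\{q_T,\bar Bw-\theta\}$. Define

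$$\bar M=\max\bar\Delta(q_T),\qquad G=\sup\{\theta>g:\bar Bw_\theta(y)>q_T(y)\},\qquad v(\theta)=\big(P^{\pi_{q_T}}D\bar\Delta(w_\theta)\big)(y).$$

Let $T_\gamma$ be defined like $T$, with $\Delta$ in place of $\bar\Delta$.

> **Theorem 4 (Next term).** Under these assumptions, fix $\varepsilon>0$ and let $k_\varepsilon$ be the first $k$ with $\|Q_k-Q^*\|\le\varepsilon$. For each of the three methods,
> $$\alpha k_\varepsilon=T_\gamma-\frac1H\left(\frac{\bar M}{v(\bar M)}-\int_G^{\bar M}\frac{d\theta}{v(\theta)}\right)+o_{\mathbb P}\Big(\frac1H\Big).$$

The first term in parentheses marks the first bound violation. The integral is the time spent in partial cascades, which stall until they reach a successor of $y$. With a single action, $G$ is the largest undiscounted Gittins index (Gittins, 1979) of the residual among the successors $z$ of $y$. This index is $\sup_\tau\mathbb E_z[\sum_{t<\tau}\bar\Delta(q_T)(X_t)]/\mathbb E_z\tau$, taken over bounded $\tau\ge1$. Theorems 3 and 4 are proved in Appendix B.

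## 5 Exactly Solvable Examples

Consider one action and $p(\cdot|s)=\mu$, a fixed strictly positive distribution. For $c\ge1$, the mean of the top $1/c$ fraction of the initial residual is its conditional value at risk (Rockafellar & Uryasev, 2000):

$$\mathrm{CVaR}=\min_z\{z+c\,\mathbb E_\mu(\Delta-z)^+\}.$$

> **Corollary 1.** Let $\gamma\ge\frac12$ and let $Q_0$ be low. Clipping alone converges to $Q^*$ if $\mathrm{CVaR}>-cm$, and does not if $\mathrm{CVaR}<-cm$. If $\mathrm{CVaR}<-cm<M$, every clip changes the table.

Algorithm 2 of Adamczyk et al. (2024) makes a TD update only when clipping leaves the table unchanged. In the last regime, and in exact arithmetic, it never makes one and converges to a wrong table. For example, take $\gamma=0.98$, uniform $\mu$ on 100 states, and the table with residual $(50,-1,\dots,-1)$. The inequalities read $23.99<49<50$, and they persist under small changes of $Q_0$.

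The cutoff is also explicit when $\mu$ and $d$ are uniform. Then $g$ is the mean reward and $\bar\Delta(q(t))=g+e^{-t/N}(\bar\Delta(Q_0)-g)$. For $g>0$,

$$T=N\log\big(1+|\min\bar\Delta(Q_0)|/g\big).$$

## 6 Discussion

At long horizons, the two parts of the algorithm have separate roles. TD updates bring the residual to one sign, in a time that does not depend on the horizon. Clipping then finishes the computation. Alone, it can stall far from $Q^*$ while still making ever smaller changes.

Theorems 1 and 2 hold in every finite MDP. Theorems 3 and 4 are asymptotic, and they require an irreducible aperiodic chain and a fixed sampling distribution. They describe this algorithm, and do not claim better sample complexity than solving the empirical model directly. On-policy sampling, terminal states and large step sizes remain open.

## Appendix A: Proofs of Exact Results

We first compute the effect of one clip on the residual.

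> **Lemma A.** Let $\gamma\ge\frac12$. Let $\Delta',m',M'$ refer to $C(Q)$, and let $P$ be the matrix in (2) for the pair $Q,C(Q)$. If $Q$ is low, then so is $C(Q)$, and with $\theta=-cm$,
> $$\Delta'=\begin{cases}\gamma P(\Delta-m),&m\ge0,\\ \min(\Delta,\theta)+\gamma P(\Delta-\theta)^+,&m<0.\end{cases}\tag{3}$$
> For every $Q$,
> $$(m')^-\le m^-,\qquad (M')^+\le M^+-m^+,\qquad \Delta'\ge\gamma P\Delta-m^+-Hm^- .\tag{4}$$

*Proof.* For low $Q$, the increment is $u=C(Q)-Q=(\Delta+cm)^+$, and $\Delta'=\Delta-u+\gamma Pu$. This gives (3), because $c(1-\gamma)=\gamma$.

If $m\ge0$, then $0\le\Delta'\le M-m$, and all claims follow. Let $m<0$. If $M\le\theta$, nothing changes. Otherwise (3) gives $m'\ge m$ and $\theta\le M'\le M$, so $m'+cM'\ge(1-c^2)m\ge0$. In both cases $\Delta'\ge m+\gamma P\Delta-\theta$. This proves (4) for low tables.

A high table has $m\le0$ and $M\le cm^-$. Reflection gives the first two inequalities in (4). The third follows from $\Delta'\ge-m^-$ and $\gamma P\Delta\le cm^-$. ∎

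### Proof of Theorem 1 (exact limit)

A clip moves each entry toward $Q^*$ without crossing it. Hence $Q_k$ converges to some $Q_\infty$, which is fixed by the continuous map $C$. Its residual satisfies

$$M\le-cm,\qquad -m\le cM.\tag{5}$$

If $c<1$, adding these gives $M=m$, and then (5) forces $m=0$. So $Q_\infty=Q^*$.

Now let $\gamma\ge\frac12$ and let $Q_0$ be low. Put $\theta_k=-cm(Q_k)$. By Lemma A all iterates are low, so

$$Q_{k+1}=\max\{Q_k,BQ_k-\theta_k\}.$$

We claim that if $\theta_*>0$, then $Q_k\le W_{\theta_*}$ and $\theta_k\ge\theta_*$ for all $k$. Choose $x$ with $c(Q_0-BW_{\theta_*})(x)=\theta_*$. If $Q_0\le Q_k\le W_{\theta_*}$, then

$$\Delta(Q_k)(x)\le BW_{\theta_*}(x)-Q_0(x)=-\theta_*/c.$$

Hence $\theta_k\ge\theta_*$, and so $Q_{k+1}\le W_{\theta_*}$. The claim follows by induction.

Suppose that $m(Q_k)\ge0$ for some $k$. The claim gives $\theta_*=0$. By (3) the residual stays nonnegative, so (5) gives $Q_\infty=Q^*$. Since $Q^*\ge Q_0$, we also have $W_0=Q^*$.

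Otherwise $\theta_k$ decreases to some $\theta_\infty\ge0$, by (4). Induction gives $Q_k\le W_{\theta_\infty}$. Conversely, $Q_\infty\ge\max\{Q_0,BQ_\infty-\theta_\infty\}$, and iterating this monotone contraction gives $Q_\infty\ge W_{\theta_\infty}$. Thus $Q_\infty=W_{\theta_\infty}$.

For every $\theta\ge0$ we have $\Delta(W_\theta)=\min\{BW_\theta-Q_0,\theta\}$, so $\phi(\theta)=c\,m(W_\theta)^-$. Therefore $\phi(\theta_\infty)=\theta_\infty$. Maximality and the claim give $\theta_\infty=\theta_*$. Finally, $m(Q_\infty)=-\theta_*/c$, and by (5) this vanishes exactly when $Q_\infty=Q^*$. ∎

### Proof of Theorem 2 (when clipping suffices)

Put $F_x(\theta)=BW_\theta(x)+\theta/c$. This function is continuous and tends to infinity, so $J(x)=\min_{\theta\ge0}F_x(\theta)$ exists.

**Step 1: $Q_0$ is low and $Q_k\to Q^*$ if and only if $J>Q_0$ at every pair.** Since $\phi$ is bounded and continuous, $\theta_*=0$ is equivalent to $\phi(\theta)<\theta$ for all $\theta>0$. This says that $F_x(\theta)>Q_0(x)$ for all $x$ and all $\theta>0$.

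If $Q_0$ is low and $Q_k\to Q^*$, then also $F_x(0)=Q^*(x)>Q_0(x)$, so $J>Q_0$.

Conversely, let $J>Q_0$. If $Q_0$ were high, then $m<0$ because $Q_0\ne Q^*$. For $\theta=-cm$ we would have $W_\theta=Q_0$, and $F_x(\theta)=Q_0(x)$ at a minimizer of the residual. So $Q_0$ is low, and Theorem 1 applies.

**Step 2: $J(x)$ is the maximum of $R(x;\pi,\tau)$ over policies and short $\tau$.** Let $B^\pi Q=r^\pi+\gamma P^\pi Q$. The Gibbs variational formula gives $BQ\ge B^\pi Q$, with equality at $\pi=\pi_Q$. Define $W_\theta^\pi$ using $B^\pi$ in place of $B$. Then $W^\pi_\theta\le W_\theta$, with equality at $\pi_\theta:=\pi_{W_\theta}$.

For a fixed policy, $W_\theta^\pi$ is the value of a discounted stopping problem, and stopping on first reaching $\{W^\pi_\theta=Q_0\}$ is optimal (Peskir & Shiryaev, 2006, Chapter I). With $\ell=\mathbb E\sum_{1\le t<\tau}\gamma^t$, it follows that

$$F_x(\theta)=\max_{\pi,\tau}\big\{R(x;\pi,\tau)+\theta(1/c-\ell)\big\}.\tag{6}$$

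The maximum is attained by $\pi_\theta$ and the first $t\ge1$ with $X_t\in S_\theta=\{W_\theta=Q_0\}$. Since $\ell=H(\gamma-\mathbb E\gamma^\tau)$, a stopping time is short exactly when $\ell\le1/c$. Hence $R\le J(x)$ for short $\tau$.

Let $\bar\theta$ minimize $F_x$, and let $\ell_\theta$ belong to the maximizer just described. Using that maximizer in (6) at $\bar\theta$ gives

$$(\theta-\bar\theta)(1/c-\ell_\theta)\ge F_x(\theta)-F_x(\bar\theta)\ge0.$$

Let $\theta\downarrow\bar\theta$ along a sequence on which $S_\theta$ is constant. For a fixed stopping set, $R$ and $\ell$ are continuous in the policy. We obtain a maximizer at $\bar\theta$ with policy $\pi_{\bar\theta}$ and $\ell\le1/c$. If $\bar\theta=0$, it has $R=J(x)$.

If $\bar\theta>0$, letting $\theta\uparrow\bar\theta$ gives a second maximizer with the same policy and $\ell\ge1/c$. A random choice between the two stopping times achieves $\ell=1/c$, and so $R=J(x)$. Thus $J>Q_0$ is condition (i).

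**Step 3: the high side.** Let $\widetilde W_\theta=\min\{Q_0,B\widetilde W_\theta+\theta\}$ and $\widetilde F_x(\theta)=B\widetilde W_\theta(x)-\theta/c$. By reflection of Step 1, $Q_0$ is high and $Q_k\to Q^*$ if and only if $\max_\theta\widetilde F_x(\theta)<Q_0(x)$ for all $x$.

As before, $\widetilde F_x(\theta)=\max_\pi\widetilde F_x^\pi(\theta)$, where $\widetilde F^\pi_x$ uses $B^\pi$. Apply Step 2 to $-r^\pi$ and $-Q_0$ with the policy held fixed. This gives $\max_\theta\widetilde F^\pi_x(\theta)=\min_{\tau\text{ short}}R(x;\pi,\tau)$. Exchanging the two maxima,

$$\max_\theta\widetilde F_x(\theta)=\max_\pi\min_{\tau\text{ short}}R(x;\pi,\tau),$$

with all extrema attained. This yields condition (ii). Every table is low or high, so the proof is complete. ∎

### Proof of Corollary 1

Let $\chi(z)=\gamma\mathbb E_\mu(\Delta-z)^+$ and $\psi(z)=z+H\chi(z)$, so that $\mathrm{CVaR}=\min\psi$. The map $z\mapsto\theta=z+\chi(z)$ is an increasing bijection of $\mathbb R$. For $\theta\ge0$, substitution shows that

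$$W_\theta=Q_0+(\Delta-z)^+,\qquad \phi(\theta)=c\,(m+\chi(z))^-.$$

For $\theta>0$, the inequality $\phi(\theta)<\theta$ is therefore equivalent to $\psi(z)>-cm$. This proves the first claim.

Suppose that $\psi(z)<-cm$ for some $z$. We may take $z\ge m$, because $\psi$ is nonincreasing below $m$. If the corresponding $\theta$ is positive, then $\theta_*>0$. Otherwise, note that $H(m+\chi(z))\le\psi(z)+cm<0$. Since $\chi$ is nonincreasing, $\phi(0)>0$, and again $\theta_*>0$.

In the last regime some entry $x$ has $\Delta(Q_0)(x)>\theta_0$, and all $\theta_k$ are positive. Since $\mu(x)>0$, (3) gives inductively $\Delta(Q_{k+1})(x)>\theta_k\ge\theta_{k+1}$. So this entry rises at every step. ∎

Tightening the bounds does not change these iterates. The current table already satisfies the earlier bounds, and for intersecting closed intervals $I,I'$,

$$\operatorname{proj}_{I\cap I'}=\operatorname{proj}_{I'}\circ\operatorname{proj}_I .\tag{7}$$

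## Appendix B: Error Analysis for Sampled Updates

By reflection we assume $g>0$. Fix $n$ such that all entries of $\Pi^n$ are at least some $p_{\min}>0$. The letter $K$ denotes constants independent of $\alpha$ and $\gamma$.

### B.1 Span bounds and the mean dynamics

> **Lemma B.** For every $\gamma\in(0,1]$ and all dynamics $\hat p\ge p/2$, the residual $\Delta$ computed with $\hat p$ satisfies
> $$|Q|_*:=\operatorname{sp}Q+(1-\gamma)\|Q\|\le K(1+\|\Delta\|).$$

*Proof.* The statement is invariant under reflection, so take $\beta>0$. With $r'=r-\Delta$ we have $Q=r'+\gamma\hat pV_Q$, and hence $(1-\gamma)\|Q\|\le\|r'\|$.

Let $\hat\Pi$ be the prior chain for $\hat p$. Jensen's inequality gives $Q\ge r'+\gamma\hat\Pi Q$. Thus $f=\max Q-Q$ satisfies $0\le f\le2\|r'\|+\hat\Pi f$. Iterate this $n$ times. Since $f$ vanishes somewhere, $\max f\le2n\|r'\|+(1-2^{-n}p_{\min})\max f$. ∎

> **Lemma C.** There are $g$ and $h$ with $\bar Bh=h+g$. For every $Q$,
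> $$\min\bar\Delta(Q)\le g\le\max\bar\Delta(Q).\tag{8}$$
> Moreover, $Q^*=gH+O(1)$ and $0<T<\infty$.

*Proof.* By Lemma B, $\operatorname{sp}Q^*$ and $(1-\gamma)Q^*$ are bounded. A subsequential limit as $\gamma\to1$ gives $h$ and $g$. By (2),

$$\bar\Delta(Q)=g+(P-I)(Q-h).\tag{9}$$

Evaluating at the extrema of $Q-h$ gives (8), which also shows that $g$ is unique. Since $\Delta(h)=g+O(1/H)$, the bounds $L(h)$ and $U(h)$ give $Q^*=gH+O(1)$.

The velocity $f=\dot q$ solves $\dot f=(A_t-I)f$, where $A_t=I-D+DP^{\pi_{q(t)}}$ is stochastic. So $\|f\|$ is nonincreasing. By Lemma B, $\operatorname{sp}q(t)$ is bounded, and hence $A_t\ge b_0\Pi$ for some $b_0>0$.

The propagator over a unit of time is stochastic. The $n$th term of its time-ordered series is at least $e^{-1}(b_0\Pi)^n/n!$, so it contracts spans by a fixed factor. Therefore $f=D\bar\Delta(q)$ tends to a constant vector. By (8) this constant is positive, so $T<\infty$. Continuity gives $T>0$. ∎

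### B.2 Clipping under perturbations

The next lemma shows that once the negative part of the residual is small enough, clipping contracts at a rate independent of the horizon.

> **Lemma D.** Let $\gamma\ge\frac12$. Suppose that the pairs $(\Delta_j,\Delta_j')$ satisfy (4) with stochastic matrices $P_j\ge b\Pi$, where $b>0$, and that $\|\Delta_{j+1}-\Delta_j'\|\le\epsilon$ for some $\epsilon>0$. Put $\kappa=p_{\min}(b/2)^n/(n+2)^2$. If
> $$Hm_0^-\le\kappa M_0,\qquad H\epsilon\le\kappa M_0,\tag{10}$$
> then $\|\Delta_j\|\le(n+1)H\epsilon/\kappa$ for some $j\le K\log(2+M_0/\epsilon)$, where $K$ depends only on $n$ and $\kappa$.

*Proof.* The first inequality in (4) gives $Hm_j^-\le(n+1)\kappa M_0$ for $j\le n$. Iterating the third gives

$$\Delta_n\ge\gamma^nP_{n-1}\cdots P_0\Delta_0-\sum_{j<n}m_j^+-n(n+2)\kappa M_0 .$$

The first term is at least $(n+2)^2\kappa M_0-m_0^-$. Taking the minimum over entries,

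$$\sum_{j\le n}m_j^+\ge(2n+3)\kappa M_0 .$$

The second inequality in (4) now gives $M_{n+1}\le(1-\kappa)M_0$. Also $m_j>0$ for some $j\le n$, so $m_{n+1}^-\le(n+1)\epsilon$.

If $M_{n+1}\le(n+1)H\epsilon/\kappa$, we are done. Otherwise (10) holds at index $n+1$, and we repeat. Each repetition shrinks $M$ by the factor $1-\kappa$. ∎

### B.3 Proof of Theorem 3 (cutoff)

We consider $k\le(t_2+1)/\alpha$. Statements hold with probability tending to one, and $o(1)$ terms tend to zero in probability, uniformly in the indices.

Let $\hat B_k$ and $\hat C_k$ be the Bellman and clipping maps for the model used at step $k$, with $\hat p_k=p$ when the model is given. Put

$$\Delta_k=\Delta(Q_k),\qquad \hat\Delta_k=\hat B_kQ_k'-Q_k',\qquad \theta_k=-c\min\hat\Delta_k,\qquad u_k=Q_{k+1}-Q_k' .$$

A pair $x$ is *raised* at step $k$ if $u_k(x)>0$.

By the strong law, $\hat p_k\ge p/2$ and $\hat p_k=p+o(1)$ for all $k\ge k_b$. For $k\ge T/(2\alpha)$, all visit counts are of order $1/\alpha$. In that range $\|\hat p_{k+1}-\hat p_k\|\le K\alpha$, and Doob's inequality gives $\max_k\|\hat p_k-p\|=O_{\mathbb P}(\sqrt\alpha)$.

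**Step 1: no clip acts before a time close to $T$.** Let $\tilde Q_k$ be the unclipped iterates driven by the same samples, and let $\dot q^\gamma=D\Delta(q^\gamma)$ with $q^\gamma(0)=Q_0$. By Gronwall's inequality the iterates are bounded. By Doob's inequality their accumulated noise is $O_{\mathbb P}(\sqrt\alpha)$. Gronwall's inequality then gives

$$\tilde Q_k=q^\gamma(\alpha k)+O_{\mathbb P}(\sqrt\alpha),\qquad q^\gamma=q+O(1/H).\tag{11}$$

Choose $\eta\to0$ so slowly that $H\eta\to\infty$ and $\sup_{k\ge k_b}\|\hat p_k-p\|=o_{\mathbb P}(\eta)$. Let $k_0$ be the first $k$ with $\Delta(\tilde Q_k)\ge-\eta$. The minimum of $\bar\Delta(q(t))$ is negative for $t<T$ and zero at $T$, so (11) gives $\alpha k_0\to T$.

At a clipping step $k<k_0$, the residual used for the bounds has minimum at most $-\eta/2$. By (8), its maximum is at least $g/2$. The lower bounds therefore tend to $-\infty$ and the upper bounds to $+\infty$. Hence $Q_k=\tilde Q_k$ for $k\le k_0$. This proves the first limit in the theorem.

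**Step 2: uniform bounds after $k_0$.** In all three methods,

$$\|Q_{k+1}-\hat C_k(Q_k')\|\le\alpha|\delta_k|.$$

For tightened bounds this follows from (7), because $Q_k$ satisfies the earlier bounds.

Let $\rho_k=1+\|\hat\Delta_k\|$. By Lemmas A and B, both $|Q_k'|_*$ and $|\hat C_k(Q_k')|_*$ are at most $K\rho_k$. Also

$$|\delta_k|\le\|r\|+|Q_k|_*\le\|r\|+|Q_k'|_*+3\alpha|\delta_k|.$$

Hence $|\delta_k|\le K\rho_k$. It follows that $|Q_{k+1}|_*\le K\rho_k$ and $|\delta_{k+1}|\le K\rho_k$.

Updating the model changes a backup of $Q$ by at most $K\alpha\operatorname{sp}Q$. Thus $\hat\Delta_{k+1}$ is within $K\alpha\rho_k$ of the $\hat B_k$-residual of $\hat C_k(Q'_k)$. By (4), $\rho_{k+1}\le(1+K\alpha)\rho_k$.

So all residuals, spans and TD errors are bounded by a constant. The sequence $\hat\Delta_k$ has the form required in Lemma D, with a constant $b>0$ and $\epsilon=K\alpha$. We also have $\hat\Delta_k=\Delta_k+O_{\mathbb P}(\sqrt\alpha)$.

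The differences $\delta_k\mathbf 1_{x_k}-D\Delta_k$ have conditional mean zero. Apply Doob's inequality to them, discarding any step at which $|Q_k|_*$ exceeds the bound just found. We obtain $\zeta=O_{\mathbb P}(\sqrt\alpha)$ such that, for $k_0\le j\le k$,

$$\Big\|Q_k-Q_j-\sum_{i=j}^{k-1}(\alpha D\Delta_i+u_i)\Big\|\le\zeta .\tag{12}$$

**Step 3: the table while the threshold is large.** Put $\vartheta=\kappa g/4$, and let $k_*$ be the first $k\ge k_0$ with $\theta_k\le\vartheta$. Fix a sufficiently small $\lambda\in(0,\frac12)$, and let $k_1=k_0+\lfloor\lambda/\alpha\rfloor$. Between $k_0$ and $k_1$, TD updates move each entry by at most $K\lambda$ in total.

We show by induction that, for $k_0\le k\le\min(k_*,k_1)$:

- (a) $u_i\ge0$ for all $i<k$;
- (b) $\Delta_k(x)\ge\vartheta/2$ for every $x$ raised before step $k$;
- (c) $\|Q_k\|\le K_1$ for a constant $K_1$.

Assume these up to some $k<\min(k_*,k_1)$. By (c) and (8), all upper bounds computed so far tend to $+\infty$. So $u_k\ge0$, which gives (a).

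Let $j\le k$ be the last step at which $x$ was raised. Then $Q_{j+1}(x)=\hat B_iQ_i'(x)-\theta_i$ for some $i\in[k_0,j]$, since the earlier lower bounds tend to $-\infty$. By (a), $Q_{k+1}\ge Q_i'-K\lambda$. Also $Q_{k+1}(x)\le Q_{j+1}(x)+K\lambda$. Hence

$$\Delta_{k+1}(x)\ge\theta_i-2K\lambda-o(1)\ge\vartheta/2,$$

which gives (b).

Finally, $\hat\Delta_k$ is negative at some pair. By (b) that pair has not been raised before step $k$, so its entry is bounded. The span is bounded, and $u_k\le\|\hat\Delta_k\|+K\alpha$. This bounds $\|Q_{k+1}\|$ by a constant that does not involve $K_1$, which gives (c).

**Step 4: $k_*\le k_1$.** Suppose not. Choose $z_0$ with $\Delta_{k_0}(z_0)\ge g/2$. Until it is raised, its residual is at least $g/2-2K\lambda$. With (b), this gives

$$\Delta_k(z_0)\ge\vartheta/2\qquad(k_0\le k\le k_1).\tag{13}$$

Let $\nu=\max_{k_0\le k\le k_1}(\min\Delta_k)^-$. By (12) and (a), $Q_k-Q_j\ge-\lambda\nu-\zeta$ for $j\le k$ in this window. If $x$ has not been raised before step $k$, then (2) and (12) give

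$$\Delta_k(x)\ge\Delta_j(x)-\lambda\nu-2\zeta-\alpha d(x)\sum_{i=j}^{k-1}\Delta_i(x).\tag{14}$$

First we bound $\nu$. If $\Delta_k(x)=-\nu<0$, then $x$ has not been raised. Take the least $j\ge k_0$ such that $\Delta_i(x)\le0$ for all $i\in[j,k]$. Either $j=k_0$ or $\Delta_{j-1}(x)>0$, so $\Delta_j(x)\ge-\eta-K\alpha$. By (14), $\nu\le\eta+K\alpha+\lambda\nu+2\zeta$. Thus $\nu=o(1)$.

Next we show that a small residual at one pair forces small residuals at its successors at earlier times. Let $l=\lfloor\lambda/(N\alpha)\rfloor$. Suppose that $k_0+l\le k\le k_1$ and $\Delta_k(x)\le e$, where $\nu+\zeta\le e<\vartheta/2$. Then $x$ has not been raised. Taking the maximum over $j$ in (14) gives $\max_{k_0\le j\le k}\Delta_j(x)\le Ke$.

Put $f=Q_k-Q_{k-l}$. Then $f\ge-Ke$ and $f(x)\le Ke$, and

$$\gamma Pf(x)=\Delta_k(x)-\Delta_{k-l}(x)+f(x)\le Ke.$$

Spans are bounded, so (2) gives $f(z)\le Ke$ for every successor $z$ of $x$. By (12) and (a), $\alpha d(z)\sum_{i=k-l}^{k-1}\Delta_i(z)\le Ke$. Hence $\Delta_i(z)\le Ke/\lambda$ for some $i\in[k-l,k)$.

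Since $\theta_{k_1}>0$, some pair has residual at most $o(1)$ at step $k_1$. Apply the last statement along a path of at most $N-1$ edges from this pair to $z_0$. We get $\Delta_i(z_0)\le o(1)$ for some $i\in[k_0,k_1]$, contradicting (13).

Since $\lambda$ can be arbitrarily small, $\alpha k_*\to T$.

**Step 5: the error collapses.** By (c) and (8), $\max\hat\Delta_{k_*}\ge g/2$. Also $H(\min\hat\Delta_{k_*})^-\le2\vartheta=\kappa g/2$, and $H\alpha\to0$. So (10) holds. Lemma D gives an index $k_2=k_*+O(\log(1/\alpha))$ with $\|\hat\Delta_{k_2}\|\le KH\alpha$. Therefore

$$\|Q_{k_2}-Q^*\|\le H\|\Delta_{k_2}\|=O_{\mathbb P}(H^2\alpha+H\sqrt\alpha)=O_{\mathbb P}(H\sqrt\alpha).$$

**Step 6: the error stays small.** Let $\hat Q_k^*$ be the fixed point of $\hat B_k$. Since $\operatorname{sp}Q^*$ is bounded, $\|\hat Q_k^*-Q^*\|\le KH\|\hat p_k-p\|$. Put $E_k=Q_k-Q^*$ and

$$\omega=\max\Big\{\|E_{k_2}\|,\ \max_{k\ge k_2}\|\hat Q_k^*-Q^*\|\Big\}=O_{\mathbb P}(H\sqrt\alpha).$$

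Suppose that $E_k(x)>\omega$ for some $k>k_2$. Let $j\in[k_2,k)$ be the last index with $E_j(x)\le\omega$. For $j\le i<k$ we have $Q_{i+1}(x)>\hat Q_i^*(x)$, so the clip did not raise $x$ at step $i$. Now use (12) and $\|\Delta_i\|\le2\|E_i\|$. The same argument applies to negative errors, and we obtain

$$\|E_k\|\le\omega+\zeta+2\alpha\sum_{i=k_2}^{k-1}\|E_i\|.$$

Gronwall's inequality gives $\|E_k\|\le K(\omega+\zeta)$. Since $\alpha k_2\to T<t_1$, the theorem follows. ∎

### B.4 Proof of Theorem 4 (next term)

**Step 1: the undiscounted stopping problem.** For $\theta>g$, set $w_\theta^{(0)}=q_T$ and $w_\theta^{(j+1)}=\max\{q_T,\bar Bw_\theta^{(j)}-\theta\}$. This sequence increases and is bounded by $h+\max(q_T-h)$. So it converges to a solution $w_\theta$.

The solution is unique. If $w,w'$ are solutions and $w'-w$ has a positive maximum at $x$, then $\bar\Delta(w')(x)=\theta$ and $(w'-w)(x)\le P(w'-w)(x)$. The maximum therefore spreads to all successors, and then to all pairs. This gives $\bar\Delta(w')\equiv\theta$, contradicting (8).

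Hence $w_\theta$ is continuous and nonincreasing in $\theta$, and it equals $q_T$ for $\theta\ge\bar M$. By Dini's theorem, $w^{(j)}_\theta\to w_\theta$ locally uniformly in $\theta$.

As $\theta\downarrow g$, the limit $w$ satisfies $\bar\Delta(w)\le g$. By (9) and irreducibility, $w-h$ is constant. So $\bar Bw(y)=w(y)+g>q_T(y)$, and therefore $g<G\le\bar M$.

For $\theta\ge G$ we have $\bar Bw_\theta(y)=q_T(y)=\bar Bq_T(y)$. By (2), $w_\theta=q_T$ at the successors of $y$. Consequently $v(\theta)\ge v(\bar M)$. This is positive, because $y$ has a successor other than itself.

**Step 2: before the first clip.** Put $\sigma_k=H(\alpha k-T_\gamma)$ and $A=\bar M+1$. Let $k_A$ be the first index with $\sigma_k\ge-A/v(\bar M)$.

The derivative of $\bar\Delta(q(t))(y)$ at $T$ is $v(\bar M)$, and the other entries are positive there. The discounted flow and its residual converge in $C^1$ on bounded intervals. Thus $T_\gamma\to T$ and

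$$c\,\Delta\big(q^\gamma(T_\gamma+\sigma/H)\big)(y)\to v(\bar M)\sigma$$

locally uniformly in $\sigma$.

Since $H\sqrt\alpha\to0$, (11) shows that $k_0\le k_A$. It also shows that the unclipped run has $\theta_k\ge A-o(1)$ on $[k_0,k_A]$, with $\theta_{k_A}=A+o(1)$. Its lower bounds on this interval are at most $q_T-1+o(1)$, while its tables are $q_T+o(1)$. So no clip acts up to $k_A$.

**Step 3: motion of the threshold.** On $[k_0,k_*]$, TD updates move each entry by $o(1)$ in total. By (a) and (b) in Section B.3, the residuals of all pairs other than $y$ stay above a positive constant.

For $k_0\le k<k_*$, the minimum of $\hat\Delta_k$ is negative, so it is attained at $y$. The lower bound at $y$ is then at most $Q_k'(y)-\vartheta$, and $y$ is not raised at any step before $k_*$. Hence, in this range, $\Delta_k(y)=o(1)$ and $\theta_k=-c\Delta_k(y)+o(1)$. By (2) and (12), for $k_0\le j\le k<k_*$,

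$$\theta_j-\theta_k=c\gamma\sum_{i=j}^{k-1}\big(P(\alpha D\Delta_i+u_i)\big)(y)+o(1)\,(1+\sigma_k-\sigma_j),\tag{15}$$

where $P$ belongs to the pair $Q_j,Q_k$. In particular, for a constant $v_0>0$,

$$\theta_j-\theta_k\ge v_0(\sigma_k-\sigma_j)-o(1).\tag{16}$$

So $\sigma_k$ is bounded on $[k_A,k_*]$.

We need two comparisons for $k_0\le k\le k_*$. They hold locally uniformly in $\theta>g$, for fixed $\epsilon>0$ and a fixed integer $J$.

- **Upper:** if $\theta_i\ge\theta+\epsilon$ for $k_0\le i<k$, then $Q_k\le w_\theta+o(1)$.
- **Lower:** if $k-J\ge k_0$ and $\theta_i\le\theta$ for $k-J\le i<k$, then $Q_k\ge w_\theta^{(J)}-o(1)$.

For the upper comparison, the tables are bounded, so the lower bound computed at step $i$ is at most $\bar BQ_i'-\theta$. Induction gives $Q_k\le w_\theta+\|Q_{k_0}-q_T\|+K\alpha(k-k_0)$. For the lower comparison, iterate $Q_{i+1}\ge\max\{q_T,\bar BQ_i-\theta_i\}-o(1)$, starting from $Q_{k-J}\ge q_T-o(1)$.

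**Step 4: partial cascades.** Fix $0<\epsilon<\min(1,G-g)$. Let $k'$ be the first index after $k_A$ with $\theta_k\le G+\epsilon$. Since $\vartheta<G$, we have $k'\le k_*$.

The upper comparison gives $Q_k\le w_G+o(1)$ on $[k_0,k']$. At a successor $z$ of $y$, every lower bound computed before $k'$ is therefore at most

$$\bar Bw_G(z)-G-\epsilon+o(1)\le q_T(z)-\epsilon+o(1).$$

So no successor of $y$ is raised before $k'$. It follows that, up to $k'$, the threshold changes by $o(1)$ over any fixed number of steps. In particular $\theta_{k'}=G+\epsilon+o(1)$ and $k'<k_*$.

The two comparisons, (16) and the continuity of $w_\theta$ now give $Q_k=w_{\theta_k}+o(1)$ on $[k_A,k']$. In (15) the terms containing $u_i$ vanish, and $P(y,\cdot)=P^{\pi_{q_T}}(y,\cdot)+o(1)$. Thus

$$\theta_k=A-\sum_{i=k_A}^{k-1}v(\theta_i)(\sigma_{i+1}-\sigma_i)+o(1).$$

By the Arzelà–Ascoli theorem these paths have subsequential limits, and each limit solves $d\theta/d\sigma=-v(\theta)$. The solution is unique because $v$ is continuous and positive. Since $v$ is constant above $\bar M$,

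$$\sigma_{k'}\to-\frac A{v(\bar M)}+\int_{G+\epsilon}^A\frac{d\theta}{v(\theta)}=-\frac{\bar M}{v(\bar M)}+\int_{G+\epsilon}^{\bar M}\frac{d\theta}{v(\theta)}.\tag{17}$$

**Step 5: the final cascade.** Suppose that some $k<k_*$ has $\sigma_k\ge\sigma_{k'}+3\epsilon/v_0$. By (16), for any fixed $J$, the preceding $J$ thresholds are at most $G-\epsilon$. The lower comparison gives

$$\Delta_k(y)\ge\bar Bw^{(J)}_{G-\epsilon}(y)-q_T(y)-o(1).$$

By the definition of $G$, the right side exceeds a positive constant for large $J$. This contradicts $\Delta_k(y)=o(1)$. Hence

$$\sigma_{k'}\le\sigma_{k_*}\le\sigma_{k'}+3\epsilon/v_0+o(1).$$

The tables are bounded up to $k_*$, while $Q^*=gH+O(1)$. With Step 5 of Section B.3, this gives $k_*<k_\varepsilon\le k_*+O(\log(1/\alpha))$. Since $H\alpha\log(1/\alpha)\to0$, we have $\sigma_{k_\varepsilon}=\sigma_{k_*}+o(1)$. Letting $\epsilon\downarrow0$ in (17) completes the proof. ∎
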